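\documentclass[technote,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hnom}{H_{\rm nom}}
\newcommand{\Gnom}{G_{\rm nom}}
\newcommand{\Gcl}{G_{\rm cl}}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem*{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{LMMSE Filtering with White Random Modes and Estimate Feedback: A Short Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained derivation is given of the linear minimum mean squared error (LMMSE) filter of Sigalov, Michaeli, and Oshman for systems with white random modes and estimate feedback. One projection lemma, applied once to the dynamics and once to the measurement, yields the filter for both deterministic and closed-loop inputs, and replaces the twelve-term innovation covariance by three positive semi-definite terms. The derivation assumes that the dynamics matrices are independent of the measurement matrices of the same time step; an example shows that the original recursion can fail without such a restriction. For deterministic inputs the assumption is relaxed to the exact condition under which the original time update is valid. For arbitrary dependence, the same lemma gives a corrected filter, subject to one additional moment condition in closed loop. In tracking in clutter, the filter reduces to an ordinary Riccati recursion.
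\end{abstract}

\section{Introduction}\label{sec:intro}
Linear systems with random coefficients describe unreliable sensors, maneuvering targets, and measurements of uncertain origin. The conditional mean of the state is usually too expensive to compute for such systems, and a common substitute is the linear minimum mean squared error (LMMSE) estimate~\cite{nahi,dekoning84,costa}.

Sigalov, Michaeli, and Oshman~\cite{smo} studied systems in which the coefficients form a white sequence and the LMMSE estimate itself enters the dynamics and the measurements. Their main result is a recursive filter that computes this estimate. Its proof expands the covariances of the innovation in raw second moments and evaluates the summands one at a time. The calculation occupies Eqs.~(9)--(34) of~\cite{smo} and produces an innovation covariance with twelve terms of both signs.\footnote{Equation numbers of~\cite{smo}, and the corrections noted here, refer to its arXiv version.}

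In this note we remove that calculation. Each system equation is a random matrix acting on a vector whose linear estimate is already available, and a single lemma describes what such a product does to an estimate and to its error. The feedback terms need no separate treatment, because their estimation error is zero. The proof consists of two uses of the lemma and one orthogonal update, and it covers deterministic and closed-loop inputs together.

The statement in~\cite{smo} needs two corrections. First, its time update tacitly restricts the dependence between the dynamics matrices and the measurement matrices of the same time step. We begin by assuming that these two groups are independent. We then prove, for deterministic inputs, that the formulas of~\cite{smo} hold whenever their time update does, and we determine exactly when that is. For arbitrary dependence we give the correct filter, under one further moment condition in closed loop. Second, the substitution by which~\cite{smo} passes to closed-loop inputs must omit one term. A scalar example shows the need for each correction.

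Section~\ref{sec:model} states the model and reviews earlier work. The filter is derived in Section~\ref{sec:derivation} and specialized to tracking in clutter in Section~\ref{sec:clutter}. Section~\ref{sec:conclusion} concludes.

\section{System Model and Related Work}\label{sec:model}
The system of~\cite{smo} is
\begin{subequations}\label{eq:system}
\begin{align}
x_{k+1}&=A_kx_k+B_ku_k+C_kw_k, && k\ge0,\label{eq:dyn}\\
y_k&=H_kx_k+G_kv_k+F_k\hat x_{k-1}, && k\ge1.\label{eq:meas}
\end{align}
\end{subequations}
Here $\hat x_k$ is the LMMSE (that is, best affine) estimate of $x_k$ from $\cY_k\triangleq\{y_1,\dots,y_k\}$. The input is either a known deterministic sequence or, in closed loop, $u_k=\hat x_k$. The noises $w_k$ and $v_k$ have zero mean and identity covariance, and $x_0$ has mean $\bar x_0$ and covariance $P_0$. The mode $\cM_k\triangleq\{A_k,B_k,C_k,H_k,G_k,F_k\}$ has a known distribution with finite second moments. It need not be discrete, and its dimensions may vary deterministically with $k$. The initial state and all the $w_k$, $v_k$, and $\cM_k$ are mutually independent.

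The result to be proved is that
\begin{equation}\label{eq:recursion}
\hat x_{k+1}=L_k\hat x_k+K_ky_{k+1}+J_ku_k,
\end{equation}
with explicit, recursively computed coefficients. Until Section~\ref{sec:dependent} we assume that, for every $k\ge1$,
\begin{equation}\label{eq:indep}
\{A_k,B_k,C_k\}\text{ is independent of }\{H_k,G_k,F_k\}.
\end{equation}
Within each group the dependence is arbitrary, as the clutter problem requires.

For systems without feedback, filters of this kind go back to Nahi~\cite{nahi} and De Koning~\cite{dekoning84}, and Markov modes were treated by Costa~\cite{costa}. Luo and Zhu~\cite{luozhu} justify De Koning's filter by moving the fluctuations of the matrices into the noises, checking that the new noises are uncorrelated across all pairs of times and with $x_0$, and invoking the Kalman filter (KF) theorem. Transition and measurement matrices that are correlated at the same time step, also without estimate feedback, are considered in~\cite{caballero}. The feedback model first appeared in~\cite{smo11}, which is cited in~\cite{smo} for another derivation, from the orthogonality principle.

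The tools used below are classical. The innovation update~\eqref{eq:update} is standard~\cite{ksh}, and the product rule~\eqref{eq:product} is used in both~\cite{luozhu} and~\cite{smo}. Propagating the error covariance together with the second moment of the estimate is familiar from optimal compensation with white parameters~\cite{dekoning92,gravell}. Our contribution is to apply these tools to each system equation as a whole. No correlations between noises at different times are then computed, no term-by-term expansion is needed, and the KF theorem is not used.

\section{Linear Optimal Recursive Estimation}\label{sec:derivation}
For square-integrable random vectors, write $\ip{a,b}\triangleq\E[ab^\T]$ and $\ip{a}\triangleq\ip{a,a}$, and let $(a;b)$ be their concatenation. For a random matrix, write $\bar M\triangleq\E[M]$ and $\tilde M\triangleq M-\bar M$. If the square-integrable matrices $\{M,M'\}$ are independent of $\{a,b\}$, conditioning on them gives
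\begin{equation}\label{eq:product}
\ip{Ma,M'b}=\E[M\ip{a,b}M'^\T].
\end{equation}

Let $\cL_k$ be the span of the constant $1$ and the entries of $y_1,\dots,y_k$, and let $\Pi_k$ be the orthogonal projection onto $\cL_k$, applied entrywise. Thus $\hat x_k=\Pi_kx_k$. Define
\begin{align*}
\hat x_{k+1}^-&\triangleq\Pi_kx_{k+1}, & P_{k+1}^-&\triangleq\ip{x_{k+1}-\hat x_{k+1}^-},\\
\nu_{k+1}&\triangleq y_{k+1}-\Pi_ky_{k+1}, & S_{k+1}&\triangleq\ip{\nu_{k+1}},
\end{align*}
as well as $P_k\triangleq\ip{x_k-\hat x_k}$ and $\Lambda_k\triangleq\ip{\hat x_k}$. With $\dagger$ denoting the Moore--Penrose pseudo-inverse,
\begin{equation}\label{eq:update}
\Pi_{k+1}a=\Pi_ka+\ip{a,\nu_{k+1}}S_{k+1}^\dagger\nu_{k+1}.
\end{equation}
Indeed, $\cL_{k+1}$ is the orthogonal sum of $\cL_k$ and the span of the entries of $\nu=\nu_{k+1}$. For $S=\ip{\nu}$, the vector $(I-SS^\dagger)\nu$ has zero second moment, so $\ip{a,\nu}S^\dagger S=\ip{a,\nu}$, which says that $a-\ip{a,\nu}S^\dagger\nu$ is orthogonal to $\nu$.

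\begin{lemma}
Let the matrix $M$ and the vector $z$ be square-integrable, with $M$ independent of $\{z,\cY_k\}$, and put $\hat z=\Pi_kz$. Then
\begin{equation}\label{eq:lem:proj}
\Pi_k(Mz)=\bar M\hat z,
\end{equation}
and the error covariance is
\begin{subequations}\label{eq:lem:cov}
\begin{align}
\ip{Mz-\bar M\hat z}
&=\E[M\ip{z}M^\T]-\bar M\ip{\hat z}\bar M^\T\label{eq:lem:raw}\\
&=\E[M\ip{z-\hat z}M^\T+\tilde M\ip{\hat z}\tilde M^\T].\label{eq:lem:psd}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
For $\ell\in\cL_k$ we have $\ip{Mz,\ell}=\bar M\ip{z,\ell}=\ip{\bar M\hat z,\ell}$, which is~\eqref{eq:lem:proj}. By orthogonality the error covariance is $\ip{Mz}-\ip{\bar M\hat z}$, and~\eqref{eq:product} turns this into~\eqref{eq:lem:raw}. Substituting $\ip{z}=\ip{z-\hat z}+\ip{\hat z}$ and using $\E[\tilde M]=0$ gives~\eqref{eq:lem:psd}.
\end{proof}

To use the lemma, note that $\{x_k,\cY_{k-1}\}$ is a function of $x_0$ and of the modes and noises with indices below $k$, and that $y_k$ involves in addition only $H_k$, $G_k$, $F_k$, and $v_k$. Hence, under~\eqref{eq:indep}, every product in~\eqref{eq:system} has independent factors, and all vectors are square-integrable by induction. Set
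\begin{align*}
r_k&\triangleq(\hat x_k;u_k), & \Phi_k&\triangleq[A_k,\ B_k],\\
W_k&\triangleq\ip{r_k}, & \Psi_k&\triangleq H_{k+1}\bar\Phi_k+[F_{k+1},\ 0].
\end{align*}
For either type of input, $\Pi_kr_k=r_k$.

\subsection{Computation of the Time Update}\label{sec:time}
Equation~\eqref{eq:dyn} reads $x_{k+1}=Mz$, with $M=[A_k,B_k,C_k]$ and $z=(x_k;u_k;w_k)$. By~\eqref{eq:indep}, $M$ is independent of $\{z,\cY_k\}$. Since $w_k$ is independent of $\{x_k,\cY_k\}$, we have $\hat z=(r_k;0)$ and $\ip{z-\hat z}=\diag(P_k,0,I)$. The lemma gives
\begin{align}
\hat x_{k+1}^-&=\bar\Phi_kr_k,\label{eq:xminus}\\
P_{k+1}^-&=\E[A_kP_kA_k^\T+C_kC_k^\T+\tilde\Phi_kW_k\tilde\Phi_k^\T].\label{eq:Pminus}
\end{align}

\subsection{Computation of the Measurement Update}\label{sec:measurement}
Likewise, $y_{k+1}=Mz$, where $M=[H_{k+1},F_{k+1},G_{k+1}]$ and $z=(x_{k+1};\hat x_k;v_{k+1})$, and $M$ is independent of $\{z,\cY_k\}$. Now $\hat z=(\hat x_{k+1}^-;\hat x_k;0)$ and $\ip{z-\hat z}=\diag(P_{k+1}^-,0,I)$. By~\eqref{eq:xminus}, $\hat z=Tr_k$ for a deterministic $T$ with $MT=\Psi_k$. The lemma gives $\Pi_ky_{k+1}=\bar\Psi_kr_k$ and
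\begin{align}
S_{k+1}=\E[&H_{k+1}P_{k+1}^-H_{k+1}^\T+G_{k+1}G_{k+1}^\T\nonumber\\
&+\tilde\Psi_kW_k\tilde\Psi_k^\T].\label{eq:S}
\end{align}
By orthogonality and~\eqref{eq:product},
\begin{equation}\label{eq:cross}
\ip{x_{k+1},\nu_{k+1}}=\ip{x_{k+1}-\hat x_{k+1}^-,Mz}=P_{k+1}^-\bar H_{k+1}^\T.
\end{equation}
Therefore~\eqref{eq:update} yields
\begin{align}
\hat x_{k+1}&=\bar\Phi_kr_k+K_k(y_{k+1}-\bar\Psi_kr_k),\label{eq:filter}\\
K_k&=P_{k+1}^-\bar H_{k+1}^\T S_{k+1}^\dagger.\label{eq:K}
\end{align}
This is~\eqref{eq:recursion}, with $[L_k,J_k]=\bar\Phi_k-K_k\bar\Psi_k$.

\subsection{Computation of the Second-Order Moments}\label{sec:moments}
The two summands of~\eqref{eq:filter} are orthogonal, and $\ip{x_{k+1}}$ equals both $\Lambda_{k+1}+P_{k+1}$ and $\ip{\hat x_{k+1}^-}+P_{k+1}^-$. Hence
\begin{subequations}\label{eq:moments}
\begin{align}
\Lambda_{k+1}&=\bar\Phi_kW_k\bar\Phi_k^\T+K_kS_{k+1}K_k^\T,\label{eq:Lambda}\\
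P_{k+1}&=P_{k+1}^--K_kS_{k+1}K_k^\T.\label{eq:P}
\end{align}
\end{subequations}
In closed loop, all four blocks of $W_k$ equal $\Lambda_k$. For a deterministic input, with $m_k\triangleq\E[x_k]=\E[\hat x_k]$,
\begin{equation}\label{eq:W}
W_k=\begin{bmatrix}\Lambda_k&m_ku_k^\T\\u_km_k^\T&u_ku_k^\T\end{bmatrix},
\quad m_{k+1}=\bar A_km_k+\bar B_ku_k.
\end{equation}
This closes the recursion and completes the derivation.

\subsection{Algorithm Summary}\label{sec:summary}
We have proved the following.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:indep}, and let the input be deterministic or $u_k=\hat x_k$. Started from $\hat x_0=m_0=\bar x_0$, $\Lambda_0=\bar x_0\bar x_0^\T$, and $P_0$, and run for $k=0,1,\dots$, Alg.~\ref{alg:filter} produces the LMMSE estimate of the state of~\eqref{eq:system} and its error covariance. The estimate has the form~\eqref{eq:recursion}.
\end{theorem}

\begin{algorithm}[tbh]
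\caption{}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE $y_{k+1}$, $u_k$, $\hat x_k$, $P_k$, $\Lambda_k$ (and $m_k$ if $u_k$ is deterministic)
\STATE Form $W_k$ (and $m_{k+1}$) as in Section~\ref{sec:moments}.
\STATE Evaluate $P_{k+1}^-$ and $S_{k+1}$ from~\eqref{eq:Pminus} and~\eqref{eq:S}.
\STATE Evaluate $K_k$ and $\hat x_{k+1}$ from~\eqref{eq:K} and~\eqref{eq:filter}.
\STATE Evaluate $\Lambda_{k+1}$ and $P_{k+1}$ from~\eqref{eq:moments}.
\ENSURE $\hat x_{k+1}$, $P_{k+1}$, $\Lambda_{k+1}$ (and $m_{k+1}$)
\end{algorithmic}
\end{algorithm}

By~\eqref{eq:S}, $S_{k+1}\succeq\E[G_{k+1}G_{k+1}^\T]$. Thus $S_{k+1}$ is invertible whenever $\E[G_{k+1}G_{k+1}^\T]\succ0$, which is the sufficient condition of~\cite{smo}.

For a deterministic input, the formulas printed in~\cite{smo} result from reading the lemma in the form~\eqref{eq:lem:raw} rather than~\eqref{eq:lem:psd}. Their notation is $\Sigma_k=\ip{x_k}$, $\Upsilon_k=m_ku_k^\T$, and $\Delta_k=u_ku_k^\T$. The first use of the lemma gives $P_{k+1}^-=\Sigma_{k+1}-\bar\Phi_kW_k\bar\Phi_k^\T$, where
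\[
\Sigma_{k+1}=\E\left[\Phi_k\begin{bmatrix}\Sigma_k&\Upsilon_k\\\Upsilon_k^\T&\Delta_k\end{bmatrix}\Phi_k^\T+C_kC_k^\T\right].
\]
This is their Eq.~(32), and~\eqref{eq:cross} becomes their Eq.~(16). The second use gives, with the index $k+1$ omitted from $H$, $F$, and $G$,
\[
S_{k+1}=\E\left[[H,F]\begin{bmatrix}\Sigma_{k+1}&X\\X^\T&\Lambda_k\end{bmatrix}[H,F]^\T+GG^\T\right]-\bar\Psi_kW_k\bar\Psi_k^\T,
\]
where $X=\ip{\hat x_{k+1}^-,\hat x_k}=\bar A_k\Lambda_k+\bar B_k\Upsilon_k^\T$. Multiplied out, the expectation consists of the five positive terms of their Eq.~(31). The last product consists of the seven negative ones, since $[\Upsilon_k^\T,\Delta_k]\bar\Psi_k^\T=u_k\E[y_{k+1}^\T]$. Finally, $K_kS_{k+1}K_k^\T=K_k\bar HP_{k+1}^-$, so~\eqref{eq:Lambda} reads
\[
\Lambda_{k+1}=(I-K_k\bar H)\bar\Phi_kW_k\bar\Phi_k^\T+K_k\bar H\Sigma_{k+1}.
\]
This is their Eq.~(34), because $(I-K_k\bar H)\bar\Phi_k=[L_k+K_k\bar F,J_k]$.

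\subsection{Random Inputs}\label{sec:inputs}
Theorem~\ref{thm:main} already includes $u_k=\hat x_k$. In that case $\hat x_{k+1}^-=(\bar A_k+\bar B_k)\hat x_k$ and
\[
P_{k+1}^-=\E[A_kP_kA_k^\T+C_kC_k^\T+(\tilde A_k+\tilde B_k)\Lambda_k(\tilde A_k+\tilde B_k)^\T].
\]
The closed-loop filter is thus the zero-input filter with $A_k+B_k$ in place of $A_k$, \emph{except} in the term $A_kP_kA_k^\T$: the feedback acts on the estimate and not on the error.

The rule in~\cite[Sec.~III-E]{smo} makes the replacement everywhere. To see the difference, take the scalar system with $A_k=H_k=G_k=1$, $B_k=-1$, $C_k=F_k=0$, $\bar x_0=0$, and $P_0=1$. Then $x_1=x_0$ and $y_1=x_0+v_1$, so $\hat x_1=y_1/2$. Replacing $A_0$ by $A_0+B_0=0$ throughout would return $\hat x_1=0$.

\subsection{Dependent Dynamics and Measurement Matrices}\label{sec:dependent}
We now drop~\eqref{eq:indep}, which is not among the stated hypotheses of~\cite{smo}. Even the form~\eqref{eq:recursion} may then fail. Take a scalar system with $x_0=A_0=1$, $u_k=0$, $B_k=C_k=F_k=0$, $G_k=1$, $H_2=0$, and $A_1=H_1=\theta$, where $\theta=\pm1$ with equal probabilities. Then
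\[
x_1=\hat x_1=1,\quad y_1=\theta+v_1,\quad x_2=\theta,\quad y_2=v_2.
\]
Here $\hat x_2=y_1/2$, whereas the right-hand side of~\eqref{eq:recursion} at $k=1$ is a function of $v_2$ alone. The step that fails is~\eqref{eq:xminus}, which is Eq.~(4) of~\cite{smo}. Its exact range of validity for deterministic inputs is as follows.

\begin{theorem}\label{thm:exact}
Let the input be deterministic, and do not assume~\eqref{eq:indep}. Then~\eqref{eq:xminus} holds at time $k\ge1$ if and only if
\begin{equation}\label{eq:exact}
\ip{\tilde A_kx_k+\tilde B_ku_k,\,y_k}=0.
\end{equation}
If~\eqref{eq:exact} holds for all $k\ge1$, so do all the conclusions of Section~\ref{sec:summary}. In particular, it suffices that the entries of $[A_k,B_k]$ be uncorrelated with those of $[H_k,F_k]$.
\end{theorem}
\begin{proof}
Put $\delta=\tilde A_kx_k+\tilde B_ku_k$. Since $w_k$ is independent of $\{C_k,\cY_k\}$, projecting~\eqref{eq:dyn} gives $\hat x_{k+1}^-=\bar\Phi_kr_k+\Pi_k\delta$. By the lemma $\Pi_{k-1}\delta=0$, so $\Pi_k\delta=0$ is equivalent to~\eqref{eq:exact}.

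Assumption~\eqref{eq:indep} entered only in Section~\ref{sec:time}. Once~\eqref{eq:lem:proj} is known, the proof of~\eqref{eq:lem:cov} needs only the independence of $M$ and $z$, and in that section this is automatic for deterministic $u_k$. Hence~\eqref{eq:xminus} implies~\eqref{eq:Pminus}, and the rest is unchanged. Lastly, by~\eqref{eq:product}, the left-hand side of~\eqref{eq:exact} is $\E\big[\tilde\Phi_k\ip{(x_k;u_k),(x_k;\hat x_{k-1})}[H_k,F_k]^\T\big]$, which vanishes for uncorrelated entries.
\end{proof}

For arbitrary dependence, we apply the lemma one step earlier, when the whole of $\cM_k$ is still independent of the data. The prediction then acquires an innovation term, as in the KF with correlated noises~\cite{ksh}. Write $u_k=\Theta\hat x_k+d_k$, where either $\Theta=0$ and $d_k$ is deterministic, or $\Theta=I$ and $d_k=0$. Let $q_k\triangleq(\hat x_k^-;\hat x_{k-1};1)$ and $Q_k\triangleq\ip{q_k}$, and set
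\begin{align*}
z_k&\triangleq(q_k;\,x_k-\hat x_k^-;\,w_k;\,v_k),\qquad \hat z_k\triangleq(q_k;0;0;0),\\
Z_k&\triangleq\diag(Q_k,P_k^-,I,I),\\
V_k&\triangleq[\tilde H_k,\ \tilde F_k,\ 0,\ H_k,\ 0,\ G_k],\\
U_k&\triangleq[A_k+B_k\Theta,\ 0,\ B_kd_k,\ A_k,\ C_k,\ 0]+B_k\Theta K_{k-1}V_k,
\end{align*}
with $K_{k-1}=P_k^-\bar H_k^\T S_k^\dagger$ as before. There is no measurement at time $0$, so we start with $y_0=0$, $H_0=G_0=F_0=0$, $\Pi_{-1}=\Pi_0$, $\hat x_{-1}=\hat x_0^-=\bar x_0$, and $P_0^-=P_0$.

\begin{theorem}\label{thm:general}
Let the dependence within $\cM_k$ be arbitrary. In closed loop, assume also that $\|B_k\|\,\|[H_k,G_k,F_k]\|$ has a finite second moment. Then, for $k\ge0$, we have $\nu_k=y_k-\bar H_k\hat x_k^--\bar F_k\hat x_{k-1}$, $S_k=\E[V_kZ_kV_k^\T]$, and
\begin{subequations}\label{eq:general}
\begin{align}
\hat x_k&=\hat x_k^-+K_{k-1}\nu_k,\label{eq:general:a}\\
\hat x_{k+1}^-&=\bar U_k\hat z_k+\E[U_kZ_kV_k^\T]S_k^\dagger\nu_k.\label{eq:general:b}
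\end{align}
\end{subequations}
With $T_k$ the deterministic matrix for which~\eqref{eq:general} reads $q_{k+1}=T_k\,(q_k;\nu_k)$, the recursion is closed by
\begin{subequations}\label{eq:general:moments}
\begin{align}
Q_{k+1}&=T_k\diag(Q_k,S_k)T_k^\T,\\
P_{k+1}^-&=\E[U_kZ_kU_k^\T]-[Q_{k+1}]_{11},
\end{align}
\end{subequations}
where $[Q_{k+1}]_{11}=\ip{\hat x_{k+1}^-}$ is the leading block of $Q_{k+1}$.
\end{theorem}
\begin{proof}
The lemma applied to~\eqref{eq:meas} gives $\nu_k$. The identity~\eqref{eq:cross} did not use~\eqref{eq:indep}, so~\eqref{eq:update} gives~\eqref{eq:general:a}. Substitution in~\eqref{eq:system} now shows that $\nu_k=V_kz_k$ and $x_{k+1}=U_kz_k$.

The matrices $U_k$ and $V_k$ are square-integrable functions of $\cM_k$, which is independent of $\{z_k,\cY_{k-1}\}$. In particular, square-integrability passes from $z_k$ to $z_{k+1}$. Moreover, $\Pi_{k-1}z_k=\hat z_k$ and $\ip{z_k}=Z_k$. Thus the lemma gives $\Pi_{k-1}x_{k+1}=\bar U_k\hat z_k$, while~\eqref{eq:product} identifies the three expectations in the statement as $\ip{\nu_k}$, $\ip{x_{k+1},\nu_k}$, and $\ip{x_{k+1}}$. Equation~\eqref{eq:general:b} is therefore~\eqref{eq:update} at time $k-1$ with $a=x_{k+1}$. Finally,~\eqref{eq:general:moments} holds because $\nu_k\perp q_k$ and $x_{k+1}-\hat x_{k+1}^-\perp\hat x_{k+1}^-$.
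\end{proof}

\section{Application to Target Tracking in Clutter}\label{sec:clutter}
The form~\eqref{eq:S} also shortens the application treated in~\cite{smo}.

\subsection{System and Clutter Models}
In that model $A_k=A$ and $C_k=C$ are deterministic and $B_k=0$, so~\eqref{eq:indep} holds. The vector $y_{k+1}$ lists $N\ge1$ detections $y_{k+1,1},\dots,y_{k+1,N}$, where $N$ is treated as deterministic and may depend on time. One of them, with a uniformly distributed index $j$, measures the target through $\Hnom$ with noise gain $\Gnom$. The others are clutter, scattered about $\Hnom A\hat x_k$ with noise gain $\Gcl$. With $e_j$ the $j$th unit vector and $\one$ the all-ones vector in $\mathbb{R}^N$,
\[
H_{k+1}=e_j\otimes\Hnom,\qquad F_{k+1}=(\one-e_j)\otimes\Hnom A.
\]
The matrix $G_{k+1}$ is block diagonal, with $\Gnom$ in position $j$ and $\Gcl$ elsewhere.

\subsection{Matrix Computations}
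The sum $H_{k+1}A+F_{k+1}=\one\otimes\Hnom A$ does not depend on $j$. Hence $\tilde\Psi_k=0$, and since also $\tilde\Phi_k=0$, the matrix $W_k$ disappears from~\eqref{eq:Pminus} and~\eqref{eq:S}. Put $R\triangleq\Gnom\Gnom^\T+(N-1)\Gcl\Gcl^\T$. From $\E[e_j]=\one/N$ and $\E[e_je_j^\T]=I_N/N$ we obtain
\begin{equation}\label{eq:clutter:S}
S_{k+1}=\tfrac1N I_N\otimes(\Hnom P_{k+1}^-\Hnom^\T+R)
\end{equation}
and $K_k=\one^\T\otimes\kappa_k$. The filter is
\begin{align*}
P_{k+1}^-&=AP_kA^\T+CC^\T,\\
\kappa_k&=P_{k+1}^-\Hnom^\T(\Hnom P_{k+1}^-\Hnom^\T+R)^\dagger,\\
\hat x_{k+1}&=A\hat x_k+\kappa_k\textstyle\sum_{i=1}^N(y_{k+1,i}-\Hnom A\hat x_k),\\
P_{k+1}&=(I-\kappa_k\Hnom)P_{k+1}^-.
\end{align*}

\subsection{Discussion}
It was observed in~\cite{smo} that the estimate depends on the detections only through their average. The equations above show that it is exactly the KF with measurement noise covariance $R$, driven by the sum of the residuals. The moments $\Sigma_k$ and $\Lambda_k$ need not be propagated. Since $P_{k+1}^-=\Sigma_{k+1}-A\Lambda_kA^\T$, Eq.~\eqref{eq:clutter:S} also shows that the term containing $\Lambda_k$ in the matrix $D$ of~\cite[Sec.~IV-C]{smo} should carry a minus sign.

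\section{Conclusion}\label{sec:conclusion}
When the dynamics and measurement matrices of each time step are independent, the LMMSE filter for feedback systems with white modes follows from two uses of one projection lemma, for both types of input. For deterministic inputs, the argument recovers the formulas of~\cite{smo} whenever their time update is valid. The same lemma gives the filter for arbitrary dependence within the mode, under an additional moment condition in closed loop.

\end{document}
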